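# Convexification of Analytic Monotone Functions to All Orders, with Applications to Reliability Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transformation of Sun, McKinnon and Li makes a smooth function with positive partial derivatives convex once a parameter $p$ is large. We ask whether one value of $p$ can make the derivatives of all orders positive. For a real analytic function with positive partial derivatives on a compact box, it is shown that it can, provided the logarithmic change of variables is replaced by a power. The transformed function is then a power series with positive coefficients. If the partial derivatives are at least $\varepsilon$ on the unit cube, and at most 1 in modulus within complex distance $\rho\le1$ of it in each coordinate, then $p\ge C/(\varepsilon^2\rho)$ suffices. The constant $C$ does not depend on the number of variables. For polynomials of degree $d$ with partial derivatives in $[\varepsilon,1]$, the threshold is of order $d^2/\varepsilon^2$. Both orders are optimal for this transformation, and analyticity cannot be weakened to infinite differentiability. Consequences for outer approximation and for coherent reliability systems are given.

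**Key Words:** Global optimization, monotone optimization, convexification, absolutely monotone function, posynomial, reliability optimization.

## 1 Introduction

This paper concerns monotone programs

$$
\begin{aligned}
&\max\ f(x)\\
&\text{s.t. } g_j(x)\le b_j,\quad j=1,\dots,m,\\
&\qquad x\in X,
\end{aligned}\tag{1.1}
$$

where $X\subset\mathbb R^n$ is a compact box and $f$ and the $g_j$ have positive partial derivatives. Sun, McKinnon and Li [15] reduced (1.1) to concave minimization by replacing each function $h$ with $T(ph(t(y)/p))$, where $t$ acts on each coordinate separately. With $T=\exp$ and a logarithmic $t$, this is

$$H_p(y)=\exp\Big(p\,h\big(-\tfrac1p\ln(1-y_1),\dots,-\tfrac1p\ln(1-y_n)\big)\Big).\tag{1.2}$$

They proved convexity for large $p$, with a threshold that depends on bounds for the gradient and the Hessian but not on $n$.

The mechanism is not confined to second derivatives. Under (1.2), the operator $(1-y_i)\,\partial/\partial y_i$ becomes $p^{-1}\partial/\partial x_i$. Write $\partial_i=\partial/\partial x_i$. For smooth $h$ and a fixed multi-index $k$ we obtain, uniformly for $x\in X$,

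$$\frac{(1-y)^k\,\partial_y^kH_p}{H_p}=\prod_{i=1}^n\partial_ih\,(\partial_ih+1)\cdots(\partial_ih+k_i-1)+O(1/p).$$

So each derivative is positive for large $p$, with a threshold depending on $k$. *Can a single $p$ serve for all $k$, and if so, must it grow with $n$?* If a single $p$ serves, the transformed function is a posynomial with infinitely many terms. This is far stronger than convexity: a function with such a representation is a log-sum-exp function in the variables $\ln y_i$.

Two lines of earlier work bear on the question. The first is convexification itself. It has been extended to other transformations and problem classes [10][18] and to nonsmooth functions [14], and it complements the direct treatment of (1.1) in [17]. The conclusion in these papers is convexity or concavity. Calafiore, Gaubert and Possieri [3] showed that log-sum-exp functions approximate every continuous convex function on a compact convex set. Combined with [15], this gives an approximate representation, whose parameter varies with the accuracy.

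The second line concerns positivity of the coefficients of large powers. It begins with Pólya [11] and includes the theorems of De Angelis [4] and of Tan and To [16]. See [9][12] for the related question of complete monotonicity. There the variables are left unchanged, and a condition such as $|P(z)|<P(|z_1|,\dots,|z_n|)$ is required at complex points. We are not aware of a result in either line that derives positivity of all coefficients from monotonicity and analyticity.

Our purpose is to answer the question for analytic functions. One $p$ does serve, and it can be chosen independently of $n$. On an orthant, under uniform bounds, this holds for (1.2) itself. On a box the logarithm has to be replaced by a power, and we then determine the order of the worst-case threshold.

The proof extracts coefficients one variable at a time and shows that the remaining function stays in the same class. This plan is familiar from the theory of stable polynomials (see, e.g., [7]). Each step uses the contour method of Flajolet and Odlyzko [5]. The main point is that the normalized coefficient functional preserves the cone of holomorphic functions with nonnegative real part, for a reason akin to Bohr's inequality [2]. Errors therefore do not accumulate over the $n$ steps.

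Section 2 contains the positivity theorem, its polynomial version, and examples showing that they are sharp. In Section 3 the theorem is applied to problem (1.1) and its outer approximations. Section 4 treats reliability systems.

## 2 All-order convexification of monotone functions

We treat two cases together:

- **(A)** $I=[0,\infty)$, $\tau(\xi)=\xi$ and $\chi=0$;
- **(B)** $I=[0,1]$, $\tau(\xi)=1-e^{-\xi}$ and $\chi=1$.

In both cases $\tau'(\xi)=e^{-\chi\xi}$ and $\tau([0,\infty))\subseteq I$. Using the principal logarithm, put

$$t_p(y)=\tau\big(-\tfrac1p\ln(1-y)\big),\qquad H_p(y)=\exp\big(p\,h(t_p(y_1),\dots,t_p(y_n))\big).\tag{2.1}$$

Case (A) is (1.2). In case (B) we have $t_p(y)=1-(1-y)^{1/p}$, which for $p\ge1$ is the generating function of Sibuya's distribution [13].

Let $U_\rho=\{z\in\mathbb C\mid\operatorname{dist}(z,I)<\rho\}$, a convex open set. We write $[y^k]$ for a Taylor coefficient at the origin, and $\mathrm i=\sqrt{-1}$.

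**THEOREM 2.1** *There is an absolute constant $C\ge1$ with the following property. Let $n\ge1$ and $0<\varepsilon,\rho\le1$. In case (A) or (B), assume that*

(i) *$h$ is holomorphic on $U_\rho^n$ and real on $I^n$;*

(ii) *$|\partial_ih|\le1$ on $U_\rho^n$, $i=1,\dots,n$;*

(iii) *$\partial_ih\ge\varepsilon$ on $I^n$, $i=1,\dots,n$.*

*Then for every $p\ge C/(\varepsilon^2\rho)$, the function $H_p$ is holomorphic on the open unit polydisc and*

$$H_p(y)=\sum_{k\in\mathbb Z_+^n}c_ky^k\quad\text{with } c_k>0\text{ for all }k.\tag{2.2}$$

*In case (B), $\sum_kc_k=e^{ph(1,\dots,1)}$.*

The proof rests on two lemmas in one variable. The first is a form of Harnack's inequality.

**LEMMA 2.1** *Let $g$ be holomorphic on $U_r$ with $\operatorname{Re}g\ge0$. Then for $z_0,z_1\in U_{r/2}$,*

$$|g(z_1)-g(z_0)|\le\big(e^{4|z_1-z_0|/r}-1\big)\operatorname{Re}g(z_0).$$

PROOF. Each point of $U_{r/2}$ is the centre of a disc of radius $r/2$ contained in $U_r$. Carathéodory's inequality therefore gives $|g'|\le(4/r)\operatorname{Re}g$ on $U_{r/2}$. Let $\Delta(u)$ be the value of $|g-g(z_0)|$ at distance $u$ from $z_0$ on the segment to $z_1$. Then

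$$\Delta(u)\le\frac4r\int_0^u\big(\operatorname{Re}g(z_0)+\Delta(u')\big)\,du',$$

and Gronwall's inequality gives the result. **Q.E.D.**

**LEMMA 2.2** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon,r\le1$ and $p\ge C_0/(\varepsilon r)$. Then $t_p$ maps the open unit disc into $U_r$. Let $\varphi$ be holomorphic on $U_r$ with $\operatorname{Re}\varphi'\ge\varepsilon$ and $|\varphi'|\le1$. Fix an integer $k\ge0$, and for $g$ holomorphic on $U_r$ put*

$$L(g)=[y^k]\big\{g(t_p(y))\,e^{p\varphi(t_p(y))}\big\}.$$

*Then*

(a) *$L(1)\ne0$, and $L(1)>0$ if $\varphi$ is real on $I$;*

(b) *if $\operatorname{Re}g\ge0$ on $U_r$, then $\operatorname{Re}\big(L(g)/L(1)\big)\ge0$.*

PROOF. For $k=0$ we have $L(g)=g(0)e^{p\varphi(0)}$, and (a) and (b) are clear. Let $k\ge1$ and put $\delta=1/(pr)$. We shall take $C_0\ge20$, so that $1/p\le\delta\le\varepsilon/C_0\le1/20$.

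*Step 1: location of the arguments.* For $|y|\le2$, $y\notin[1,2]$ and $0\le\sigma\le1$, put

$$w=k(1-y),\qquad \ell=\ln w,\qquad \xi_\sigma=\frac{\ln k-\sigma\ell}{p},\qquad z_\sigma=\tau(\xi_\sigma).$$

Thus $z_1=t_p(y)$, while $z_0\in I$ does not depend on $y$. Since $p\xi_\sigma=(1-\sigma)\ln k-\sigma\ln(1-y)$, we have

$$\operatorname{Re}\xi_\sigma\ge-(\ln3)/p,\qquad|\operatorname{Im}\xi_\sigma|\le\pi/p.$$

So $\xi_\sigma$ is within $4/p$ of $[0,\infty)$, and $|\tau'|\le2$ on the segment joining it to the nearest point. Hence $\operatorname{dist}(z_\sigma,I)\le8/p<r/2$. In particular $t_p$ maps the unit disc into $U_r$.

*Step 2: comparison with a pure power.* Put

$$v=k^{-\chi/p}\in(0,1],\qquad a=v\varphi'(z_0),\qquad\Lambda=(1+|\ell|)e^{|\ell|/p}\ge1.$$

Since $dz_\sigma/d\sigma=-(v\ell/p)e^{\chi\sigma\ell/p}$, we have

$$|z_\sigma-z_0|\le v\Lambda/p=\delta rv\Lambda.\tag{2.3}$$

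Cauchy's inequality gives $|\varphi''|\le2/r$ on $U_{r/2}$, so $|\varphi'(z_\sigma)-\varphi'(z_0)|\le2\delta\Lambda$. Also $|e^{\chi\sigma\ell/p}-1|\le\delta\Lambda$. Therefore

$$p\big(\varphi(z_1)-\varphi(z_0)\big)=-v\ell\int_0^1\varphi'(z_\sigma)e^{\chi\sigma\ell/p}\,d\sigma=-a\ell+E,\qquad|E|\le3\delta v\Lambda^2.$$

Define

$$G(y)=\exp\big(p\varphi(t_p(y))-p\varphi(z_0)\big)=w^{-a}e^E.$$

Both $|a\ell|$ and $|E|$ are at most $\Lambda^2$. Hence $|G|\le e^{2\Lambda^2}$ and

$$|G-w^{-a}|\le|w^{-a}|\,|E|\,e^{|E|}\le3\delta v\,e^{4\Lambda^2}.\tag{2.4}$$

If $\operatorname{Re}g\ge0$, then Lemma 2.1 and (2.3) give

$$\big|(g(z_1)-g(z_0))\,G\big|\le4\delta v\Lambda\,e^{4\delta\Lambda}e^{2\Lambda^2}\operatorname{Re}g(z_0)\le4\delta v\,e^{4\Lambda^2}\operatorname{Re}g(z_0).\tag{2.5}$$

*Step 3: the contour.* Let $y_*=1-1/(2k)$. Let $\Gamma$ consist of the two segments $y=y_*+ue^{\pm\mathrm i\pi/4}$, $u\ge0$, continued to the circle $|y|=2$, together with the arc of that circle through $-2$. It encloses the origin, and $[1,2]$ lies outside it. We claim that

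$$\frac1{2\pi}\int_\Gamma e^{4\Lambda^2}|y|^{-k-1}\,|dy|\le\frac{C_1}{k}\tag{2.6}$$

for an absolute constant $C_1$.

On $\Gamma$ we have $|w|\ge1/3$, so $|\ell|\le\ln(1+|w|)+5$. Since $1/p\le1/20$, it follows that $4\Lambda^2\le C_2(1+|w|)^{1/2}$ with $C_2$ absolute.

On the segments, $|w|\le\frac12+ku$, $u/\sqrt2\le\frac32$, and $|y|\ge y_*(1+u/\sqrt2)$. Using $y_*^{-k-1}\le4$ and $\ln(1+x)\ge x/2$ on $[0,2]$, we get $|y|^{-k-1}\le4e^{-ku/3}$. Each segment thus contributes to the integral at most

$$4\int_0^\infty\exp\Big(C_2\big(\tfrac32+ku\big)^{1/2}-\tfrac{ku}3\Big)\,du=O(1/k).$$

The arc contributes at most $4\pi\,2^{-k-1}\exp\big(C_2(1+3k)^{1/2}\big)=O(1/k)$. This proves (2.6).

*Step 4: conclusion.* Take $C_0=\max\{20,8C_1\}$. We have

$$[y^k]w^{-a}=\frac ak\,k^{-a}\prod_{j=1}^{k-1}\Big(1+\frac aj\Big).$$

Since $0<\operatorname{Re}a\le1$, Bernoulli's inequality gives $|1+a/j|\ge(1+1/j)^{\operatorname{Re}a}$. The product of these lower bounds is $k^{\operatorname{Re}a}$. Hence

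$$\big|[y^k]w^{-a}\big|\ge|a|/k\ge v\varepsilon/k.$$

By Cauchy's formula, (2.4) and (2.6),

$$\big|[y^k]G-[y^k]w^{-a}\big|\le\frac{3C_1\delta v}{k}\le\frac{v\varepsilon}{2k}.$$

Thus $|[y^k]G|\ge v\varepsilon/(2k)$. If $\varphi$ is real on $I$, then $[y^k]G$ is real and $[y^k]w^{-a}$ is positive, so $[y^k]G>0$. Since $L(1)=e^{p\varphi(z_0)}[y^k]G$, this proves (a).

Finally, (2.5) and (2.6) give

$$\left|\frac{L(g)}{L(1)}-g(z_0)\right|=\frac{\big|[y^k]\{(g(t_p(y))-g(z_0))G\}\big|}{\big|[y^k]G\big|}\le\frac{8C_1\delta}{\varepsilon}\operatorname{Re}g(z_0)\le\operatorname{Re}g(z_0),$$

which proves (b). **Q.E.D.**

PROOF OF THEOREM 2.1. Put $r=\varepsilon\rho/4$ and $\varepsilon'=\varepsilon/2$. Let $\mathcal H_n$ be the class of functions that are holomorphic on $U_r^n$, real on $I^n$, and satisfy

$$\operatorname{Re}\partial_ih\ge\varepsilon',\qquad|\partial_ih|\le1\qquad\text{on }U_r^n,\quad i=1,\dots,n.$$

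We first check that the given $h$ lies in $\mathcal H_n$. For $z\in U_r^n$ choose $x\in I^n$ with $\|z-x\|_\infty<r$. The function $\lambda\mapsto\partial_ih(x+\lambda(z-x))$ is holomorphic and bounded by 1 for $|\lambda|<\rho/r$. Schwarz's lemma gives $|\partial_ih(z)-\partial_ih(x)|\le2r/\rho=\varepsilon/2$, as required.

Take $C=8C_0$. Then $p\ge C_0/(\varepsilon'r)$, so Lemma 2.2 applies with $\varepsilon'$ and $r$. In particular $H_p$ is holomorphic on the unit polydisc. We prove by induction on $n$ that all its coefficients are positive for every $h\in\mathcal H_n$. The case $n=1$ is Lemma 2.2(a).

Let $n\ge2$ and fix $k=(k',k_n)$. For $z'\in U_r^{n-1}$, let $L_{z'}$ be the functional of Lemma 2.2 for $\varphi=h(z',\cdot)$ and the index $k_n$. Put

$$Z(z')=L_{z'}(1)=[y^{k_n}]\exp\big(p\,h(z',t_p(y))\big).$$

By Cauchy's formula on $|y|=1/2$, the function $Z$ is holomorphic. By Lemma 2.2(a), it has no zeros and is positive on $I^{n-1}$. As $U_r^{n-1}$ is convex, $\tilde h=p^{-1}\ln Z$ has a holomorphic branch that is real on $I^{n-1}$. Differentiating under the integral gives

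$$\partial_i\tilde h(z')=\frac{L_{z'}\big(\partial_ih(z',\cdot)\big)}{L_{z'}(1)},\qquad i=1,\dots,n-1.$$

Apply Lemma 2.2(b) to $g=\partial_ih(z',\cdot)-\varepsilon'$, and to $g=1-e^{\mathrm i\theta}\partial_ih(z',\cdot)$ for every real $\theta$. This gives $\operatorname{Re}\partial_i\tilde h\ge\varepsilon'$ and $|\partial_i\tilde h|\le1$. So $\tilde h\in\mathcal H_{n-1}$, with the same $\varepsilon'$ and $r$. By induction,

$$c_k=[(y')^{k'}]\exp\big(p\,\tilde h(t_p(y_1),\dots,t_p(y_{n-1}))\big)>0.$$

In case (B), letting every $y_i\uparrow1$ gives the value of $\sum_kc_k$ by monotone convergence. **Q.E.D.**

**REMARK 2.1** Under (i) and (ii), Cauchy's inequality gives $\sum_j|\partial_i\partial_jh|\le1/\rho$ on $I^n$. So the convexity threshold of [15] for (1.2) is at most $1/(\varepsilon\rho)$. The bound for all orders has just one more factor $1/\varepsilon$.

Hypothesis (ii) is only a normalization. If $|\partial_ih|\le M$ for an integer $M$, apply the theorem to $h/M$ and raise the resulting series to the power $M$. On the cube, variables in which $h$ decreases are handled by the substitution $x_i\mapsto1-x_i$.

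**REMARK 2.2** The logarithmic scale does not suffice on a box. The function $h(x)=x-x^2/4$ has $h'\in[\frac12,1]$ on $[0,1]$. For every $p$, the function (1.2) is holomorphic on the unit disc and tends to 0 as $y\uparrow1$. If all its derivatives were nonnegative at some $y_0\in[0,1)$, it would be positive and nondecreasing on $[y_0,1)$, which is impossible.

For polynomials, the hypotheses can be stated on the real cube alone.

**THEOREM 2.2** *Let $h$ be a real polynomial of total degree at most $d$, in any number of variables, with $0<\varepsilon\le\partial_ih\le1$ on $[0,1]^n$ for all $i$. Then (2.2) holds in case (B) for every $p\ge36Cd^2/\varepsilon^2$.*

PROOF. Put $\rho=1/(4d^2)$, and let $P$ be a partial derivative of $h$. For $z\in U_\rho^n$ write $2z_j-1=\cos(\theta_j+\mathrm i\omega_j)$ with $\theta_j,\omega_j$ real. Then

$$\cosh\omega_j=|z_j|+|1-z_j|\le1+2\rho,$$

so $|\omega_j|\le2\sqrt\rho=1/d$. Consider

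$$F(\lambda)=P\Big(\tfrac12\big(1+\cos(\theta_1+\lambda\omega_1)\big),\dots,\tfrac12\big(1+\cos(\theta_n+\lambda\omega_n)\big)\Big).$$

This is a finite linear combination of exponentials $e^{\mathrm i\kappa\lambda}$ with $\kappa\in[-1,1]$, and $|F|\le1$ on the real axis. An entire function of exponential type at most 1 that is bounded by 1 on the real axis satisfies $|F(\lambda)|\le e^{|\operatorname{Im}\lambda|}$ [1, Theorem 6.2.4]. Hence $|P(z)|=|F(\mathrm i)|\le e<3$.

Now apply Theorem 2.1 to $h/3$, with $\varepsilon/3$ in place of $\varepsilon$, and cube the resulting series. **Q.E.D.**

The next result shows that both thresholds have the right order on the cube. In the worst case, a single second derivative already requires as large a parameter, up to an absolute factor, as all derivatives together.

**THEOREM 2.3** *Consider case (B) with $n=2$ and $0<\varepsilon\le\frac12$.*

(a) *For each $\rho\in(0,1]$ there is an $h$ satisfying (i)–(iii) of Theorem 2.1 for which (2.2) fails whenever $p<1/(21\varepsilon^2\rho)$.*

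(b) *For each $d\ge2$ there is a polynomial satisfying the hypotheses of Theorem 2.2 for which (2.2) fails whenever $p<d^2/(100\varepsilon^2)$.*

*In both examples $\partial^2H_p/\partial y_1\partial y_2$ takes negative values on $(0,1)^2$.*

PROOF. We have

$$\frac{\partial^2H_p}{\partial y_1\partial y_2}=p\,H_p\,t_p'(y_1)\,t_p'(y_2)\,\big(p\,\partial_1h\,\partial_2h+\partial_1\partial_2h\big).$$

Take

$$h=\varepsilon(x_1+x_2)-\mu\,\psi(x_1)\psi(x_2),$$

where $\mu>0$ and $\psi$ is an entire function, real and nonincreasing on $[0,1]$, with $\psi(1)=0$. Then $\partial_ih\ge\varepsilon$ on the square. At $(1,1)$ the last factor above equals $p\varepsilon^2-\mu\psi'(1)^2$. So the mixed derivative is negative near $(1,1)$ whenever $p<\mu\psi'(1)^2/\varepsilon^2$.

(a) Let $\psi(x)=1-e^{(x-1)/\rho}$ and $\mu=\rho/21$. On $U_\rho^2$ we have $|\partial_ih|\le\frac12+e(1+e)/21<1$. Also $\mu\psi'(1)^2=1/(21\rho)$.

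(b) Let $\nu=\lfloor(d+2)/4\rfloor\ge d/5$. Define a polynomial $J$ of degree $2\nu-2$ by

$$J\big(\cos^2\tfrac\theta2\big)=\Big(\frac{\sin(\nu\theta/2)}{\nu\sin(\theta/2)}\Big)^4.$$

Then $J(1)=1$, and $0\le J(x)\le\min\{1,\nu^{-4}(1-x)^{-2}\}$ on $[0,1]$. Let $\psi(x)=\int_x^1J$ and $\mu=\nu^2/4$. Since $0\le\psi\le2/\nu^2$ on $[0,1]$, we get $\partial_ih\le\varepsilon+\frac12\le1$. The degree of $h$ is $4\nu-2\le d$, and $\mu\psi'(1)^2=\nu^2/4\ge d^2/100$. **Q.E.D.**

We can now say exactly which functions on a box have a representation of this kind.

**COROLLARY 2.1** *Let $X$ be a compact box with nonempty interior, and let $h:X\to\mathbb R$. The following are equivalent.*

(a) *$h$ extends to a real analytic function near $X$, and $\partial_ih>0$ on $X$ for all $i$.*

(b) *There are $p\ge1$, increasing affine functions $A_i$ with $0<A_i(x_i)<1$ on $X$, and positive summable coefficients $c_k$, $k\in\mathbb Z_+^n$, such that*

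$$h(x)=\frac1p\ln\sum_kc_k\prod_{i=1}^n\Big(1-\big(1-A_i(x_i)\big)^p\Big)^{k_i},\qquad x\in X.$$

*For finitely many functions satisfying (a), the same $p$ and $A_i$ can be used.*

PROOF. Assume (a). By compactness, (a) also holds on a slightly larger box containing $X$ in its interior. Let $A$ map that box onto $[0,1]^n$. Then $h\circ A^{-1}$ is holomorphic with bounded gradient on some $U_\rho^n$. Theorem 2.1 and Remark 2.1 give (b) for all large $p$, and the same construction serves a finite family. The converse follows by termwise differentiation. **Q.E.D.**

Without analyticity, no other choice of scales need work.

**PROPOSITION 2.1** *There is a $C^\infty$ function $h$ on $[0,1]^2$, with $\frac12\le\partial_ih\le1$, that has the following property. Let $t_i:[a_i,a_i']\to[0,1]$ be any increasing homeomorphisms, where $a_i\ge0$, and let $T$ be any injective real function. Then $T(h(t_1(y_1),t_2(y_2)))$ is not the sum of a power series with nonnegative coefficients on $[a_1,a_1')\times[a_2,a_2')$.*

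PROOF. Let $h=\frac34(x_1+x_2)+\beta$. Here $\beta\ne0$ is smooth, has compact support in $\{0<x_1<x_2<1\}$, and satisfies $|\partial_i\beta|\le\frac14$. Suppose that $F=T\circ h\circ(t_1,t_2)$ is such a series, and put $\sigma=t_1^{-1}\circ t_2$.

Since $h(x,0)=h(0,x)$, we have $F(\sigma(y),a_2)=F(a_1,y)$. The series $F(\cdot,a_2)$ is nonconstant with nonnegative coefficients, so its derivative is positive on $(a_1,a_1')$. Hence $\sigma$ is analytic on $(a_2,a_2')$. It follows that

$$F(\sigma(y),y')=T\big(h(t_2(y),t_2(y'))\big)$$

is analytic on $(a_2,a_2')^2$. This function is symmetric in $y,y'$ near the lower corner, and therefore everywhere. As $T$ is injective, $h$ is symmetric, a contradiction. **Q.E.D.**

## 3 Posynomial form and outer approximation

Suppose that $f$ and the $g_j$ in (1.1) satisfy condition (a) of Corollary 2.1. Change the variables affinely, and divide each function (and each $b_j$ with it) by a positive constant. We may then assume that $X\subseteq[\gamma,1-\gamma]^n$ for some $\gamma>0$, and that all the functions satisfy the hypotheses of Theorem 2.1 in case (B) with common $\varepsilon$ and $\rho$.

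Fix $p\ge C/(\varepsilon^2\rho)$ and put

$$s_i=\ln\big(1-(1-x_i)^p\big),\qquad i=1,\dots,n.$$

This maps $X$ onto a box $Y$ in the open negative orthant. For each function $h$ of the problem, (2.2) gives

$$e^{ph(x)}=\Phi_h(s):=\sum_kc_k(h)\,e^{k^Ts},\qquad c_k(h)>0.$$

Consider the problem

$$
\begin{aligned}
&\max\ \Phi_f(s)\\
&\text{s.t. }\Phi_{g_j}(s)\le e^{pb_j},\quad j=1,\dots,m,\\
&\qquad s\in Y.
\end{aligned}\tag{3.1}
$$

**THEOREM 3.1** *Under these assumptions the following hold.*

(i) *The local and global solutions of (1.1) and (3.1) correspond. Each $\ln\Phi_h$ is convex, and all partial derivatives of $\Phi_h$, of every order, are positive.*

(ii) *For every odd $q$ and every $s^0\in Y$, the Taylor polynomial of $\Phi_h$ of degree $q$ at $s^0$ is a lower bound for $\Phi_h$ on all of $Y$.*

(iii) *Let $0<\eta<1$ and $N=\lceil\gamma^{-p}(pn+\ln(1/\eta))\rceil$. Replace each constraint function in (3.1) by its partial sum over $|k|\le N$. Each of these sums has at most*

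$$\Big(9p\gamma^{-p}\big(1+n^{-1}\ln(1/\eta)\big)\Big)^n$$

*terms. The resulting set is convex and contains the feasible set of (3.1), and its points satisfy $g_j(x)\le b_j+\eta$. If (1.1) is feasible with optimal value $f^*$, then the maximum of $f$ over this set lies in $[f^*,f^*+\eta/\varepsilon]$.*

PROOF. (i) The map $x\mapsto s$ is a homeomorphism and the exponential is increasing, so the solutions correspond, as in [15, Theorem 3.1]. Log-convexity follows from Hölder's inequality. Positivity follows by termwise differentiation, which is valid because the series converges locally uniformly when all $\operatorname{Re}s_i<0$.

(ii) For odd $q$ and real $u$ we have $e^u\ge\sum_{j\le q}u^j/j!$. Put $u=k^T(s-s^0)$, multiply by $c_ke^{k^Ts^0}$, and sum over $k$.

(iii) Let $\Phi_h^N$ be the partial sum. On $Y$ we have $e^{s_i}\le1-\gamma^p$. Moreover

$$\sum_kc_k=e^{ph(1,\dots,1)}\le e^{pn}e^{ph(0)}=e^{pn}c_0.$$

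Therefore

$$0\le\Phi_h-\Phi_h^N\le e^{-N\gamma^p}e^{pn}c_0\le\eta c_0\le\eta\,\Phi_h^N.$$

This gives the inclusion. It also gives $g_j(x)\le b_j+p^{-1}\ln(1+\eta)\le b_j+\eta$ on the relaxed set, which is convex because each $\Phi^N_{g_j}$ is convex. The number of terms is $\binom{N+n}{n}\le(e(1+N/n))^n$, which is at most the stated bound.

If (1.1) is feasible, so is the lower corner $l$ of $X$. Move a point $x$ of the relaxed set towards $l$, along the segment, through an $\ell_1$ distance $\min\{\eta/\varepsilon,\|x-l\|_1\}$. Either it reaches $l$, or every $g_j$ falls by at least $\eta$. In both cases the new point is feasible, and $f$ has fallen by at most $\eta/\varepsilon$. **Q.E.D.**

For $q=1$, part (ii) gives the tangent cuts of Hoffman's method [8], on which the algorithm of [15] is based. For larger odd $q$ it gives cuts of higher order, not necessarily convex, that are globally valid without any remainder estimate.

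Part (iii) may be compared with approximation by cutting planes. A polytope needs on the order of $\eta^{-(n-1)/2}$ facets to approximate a smooth convex body of positive curvature within $\eta$ [6]. Here, for a fixed problem, $O(\ln^n(1/\eta))$ exponential terms per constraint suffice as $\eta\to0$. This is a statement about rates only. The factor $\gamma^{-p}$ can be very large, and the relaxed problem is still a concave minimization problem.

## 4 Applications to reliability optimization

Consider a coherent system of $n$ independent subsystems with reliabilities $R=(R_1,\dots,R_n)$. Thus the structure function is nondecreasing and depends on every subsystem. The system reliability $R_s(R)$ is a multilinear polynomial. Its derivative $\partial R_s/\partial R_i$ is the probability that subsystem $i$ is critical, and this is positive on $(0,1)^n$.

**THEOREM 4.1** *Let $0<\gamma\le\frac14$ and $D=[\gamma,1-\gamma]^n$. Let $\varepsilon>0$ be the least value on $D$ of the derivatives $\partial R_s/\partial R_i$. For $p\ge32C\sqrt n/(\gamma\varepsilon^2)$, put*

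$$y_i=1-\Big(\frac{1-\gamma-R_i}{1-2\gamma}\Big)^p.$$

*Then there is a random vector $K\in\mathbb Z_+^n$, whose distribution does not depend on $R$, such that*

$$R_s(R)=R_s(1-\gamma,\dots,1-\gamma)+\frac1p\ln\mathbb E\prod_{i=1}^ny_i^{K_i},\qquad R\in D.\tag{4.1}$$

PROOF. Let $R_i=\gamma+(1-2\gamma)x_i$ and $h(x)=\frac12R_s(R)$. Then $\partial_ih\ge\varepsilon/4$ on $[0,1]^n$.

Put $\rho=\gamma/(2\sqrt n)$. For $x\in U_\rho^n$ we have $u_j:=\operatorname{Re}R_j\in[\gamma/2,1-\gamma/2]$ and $|\operatorname{Im}R_j|\le\rho$. Hence

$$|R_j|+|1-R_j|\le1+\frac{\rho^2}{2u_j(1-u_j)}\le1+\frac{\gamma}{2n}.$$

The derivative $\partial R_s/\partial R_i$ is a sum of distinct terms from the expansion of $\prod_{j\ne i}(R_j+(1-R_j))$. Its modulus is therefore at most $e^{\gamma/2}<2$, and so $|\partial_ih|\le1$ on $U_\rho^n$.

Apply Theorem 2.1 and square the series. Dividing by the sum of the coefficients gives the generating function of $K$, and (4.1) follows. **Q.E.D.**

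The expectation in (4.1) is the reliability of a series system with $K_i$ components of reliability $y_i$, for $i=1,\dots,n$. So on $D$, up to increasing changes of scale in each input and in the output, every coherent system is a mixture of series systems. The threshold involves $\varepsilon$, which can be exponentially small in a large network.

In the allocation problems of [15], some reliabilities have the form $R_i=1-(1-r_i)^{x_i}$, where $x_i$ is a redundancy level. The continuous relaxation of such a problem is covered by Corollary 2.1 and Theorem 3.1 whenever the resource functions are analytic with positive partial derivatives on the box. Cost minimization is covered after reversing all the variables. One representation serves at every node of a branch-and-bound tree, since branching only shrinks the box.

These conditions hold in Examples 4.2–4.4 of [15], which comprise both ARPA network problems and the bridge cost problem. They fail in Example 4.1 there, where the third resource function has a zero partial derivative at $x_2=2$. We have not optimized the constant $C$, and we make no claim about computing times.
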